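\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}[section]

\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\PP}{\mathbf{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{An Elementary Proof of the Chen--Greif Criterion for GMRES Convergence, with Explicit Bounds for Saddle-Point Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Chen and Greif proved that if a matrix, its inverse and its skew-symmetric part have norms at most $a$, $b$ and $c$, with $bc<1$, then GMRES reaches any given tolerance in a number of steps that does not depend on the dimension. The field of values may contain the origin. Their proof combines a spectral-set theorem of Crouzeix and Greenbaum with potential theory. We give a proof, valid for all $bc<1$, that consists of one explicit polynomial and two expansions of a squared norm, and that yields an explicit iteration count. We also prove their three theorems on block-preconditioned saddle-point systems by a short direct calculation. For these we keep their boundedness and inf-sup assumptions and their exact solves with a positive real leading block. The skew-symmetric part of that block has to be bounded relative to its symmetric part, but it no longer has to be small.
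\end{abstract}

{\bf Keywords.} GMRES; field of values; residual polynomial; saddle-point systems; block preconditioning

\section{Introduction}

Many convergence estimates for GMRES \cite{SS86} are phrased in terms of a weighted norm and the associated field of values, so we begin with these two notions.

\begin{definition}
Let $H$ be Hermitian positive definite and let $A$ be a square matrix of the same order. We write $\|\xx\|_H=(\xx^*H\xx)^{1/2}$, and $\|A\|_H=\|H^{1/2}AH^{-1/2}\|$ for the induced norm; a norm without a subscript is the $2$-norm. The $H$-field of values (FOV) of $A$ is
\[
W_H(A)=\{\xx^*HA\xx:\ \xx\in\mathbb{C}^n,\ \|\xx\|_H=1\}.
\]
\end{definition}

If $0\notin W_H(A)$, then every step of GMRES in the $H$-norm reduces the residual by a fixed factor \cite{EES83}. This is the basis of the analyses of block-triangular preconditioners in \cite{KS99,LW04} for saddle-point matrices
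\begin{equation}\label{eq:K}
K=\begin{bmatrix}F&B^T\\ B&0\end{bmatrix}.
\end{equation}
It does not apply to block-diagonal preconditioners, which leave the zero block in place and hence leave the origin in the FOV.

Chen and Greif \cite[Lemma 2.4]{CG25} found a criterion that allows $0\in W_H(A)$. It asks that $A$, $A^{-1}$ and the skew-symmetric part of $A$ be bounded in the $H$-norm by constants $a$, $b$ and $c$ with $bc<1$. It concludes that the number of iterations is bounded in terms of $a$, $b$, $c$ and the tolerance. They applied it to three block preconditioners for \eqref{eq:K}, assuming that $F$ is close enough to symmetric \cite[Theorems 3.12, 3.13 and 3.17]{CG25}.

Their proof has two substantial ingredients. The first is the theorem that $W_H(A)$, with the disk of radius $\|A^{-1}\|_H^{-1}$ about the origin removed, is a $(2+\sqrt7)$-spectral set \cite{CrG19,GW24}. The second is the description of polynomial convergence rates by Green's functions \cite{DTT98}. Since the solution of Crouzeix's conjecture \cite{Jin26,LS26}, spectral-set constants for such regions have been improved \cite{CrG26}. One can also replace the spectral-set theorem by resolvent estimates in a Cauchy integral, as in pseudospectral bounds \cite{Emb22}. Either way, an approximation problem on a disconnected planar set remains, and it is settled by potential theory or by Runge's theorem. The closest elementary approach that we know is that of Simoncini and Szyld \cite{SiSz08}, who give conditions under which $A^2$, for instance, has a definite symmetric part. As we explain in Section~\ref{sec:scope}, no fixed degree can cover the whole range $bc<1$.

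In this paper we prove the criterion in full by writing down a residual polynomial. No spectral set, contour integral or approximation theorem is involved. The devices behind the polynomial are classical. One estimate is the M\"obius case of von Neumann's inequality \cite{vN51}. The other is the estimate of Eisenstat, Elman and Schultz \cite{EES83}, applied to a shifted matrix. The removal of a pole by a geometric series is familiar from proofs of Runge's theorem. Complex shifts are also a standard way to precondition indefinite problems \cite{EVO04}, and the shifted systems have been treated by polynomial iterations \cite{LXSH18}. To our knowledge, it has not been observed before that these devices together prove the criterion.

We then show that the saddle-point theorems of \cite{CG25} follow from an even more direct argument, which also removes their smallness hypothesis. Here too we combine known ideas. The reduction of a block-preconditioned iteration to the Schur complement is developed by Southworth, Sivas and Rhebergen \cite{SSR20}, following \cite{FRSW98,MGW00}. The contraction estimate for the Schur complement is the one behind the nonsymmetric Uzawa method; see \cite{BPV00,ES96}. Everything that we use is proved below, apart from the minimization property that defines GMRES and, in one remark, the convexity of the FOV.

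Section~\ref{sec:main} contains the proof of the criterion and a discussion of its scope. Section~\ref{sec:sp} treats saddle-point systems, and Section~\ref{sec:concl} offers some closing remarks.

\section{An Explicit Polynomial When the FOV May Include Zero}\label{sec:main}

\subsection{Preliminaries}

Let $\PP_j$ be the set of complex polynomials $p$ of degree at most $j$ with $p(0)=1$. For a nonsingular matrix $A$, any right-hand side and any initial guess, the residuals of GMRES in the $H$-norm satisfy
\begin{equation}\label{eq:gmres}
\|\rr_j\|_H=\min_{p\in\PP_j}\|p(A)\rr_0\|_H .
\end{equation}
This also holds for GMRES in real arithmetic. Indeed, if $A$, $H$ and $\rr_0$ are real, then replacing the coefficients of $p$ by their real parts replaces $p(A)\rr_0$ by its real part, which does not increase the $H$-norm.

For positive definite $H_1$, $H_2$ and a matrix $X$ of compatible size we write, as in \cite{CG25,LW04},
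\[
\|X\|_{H_1,H_2^{-1}}=\|H_2^{-1/2}XH_1^{-1/2}\|.
\]

\subsection{The Criterion and Its Proof}

The following statement contains \cite[Lemma 2.4]{CG25}, which is written for real matrices and does not specify the number of steps.

\begin{theorem}\label{thm:main}
Let $a,b,c>0$ with $bc<1$, and set
\[
\delta=1-bc,\qquad \kappa=ab,\qquad k=\left\lceil \frac{16\kappa^2}{\delta^2}\,\ln\frac{8}{\delta}\right\rceil .
\]
There is a polynomial $p\in\PP_k$, depending only on $a$, $b$ and $c$, such that
\begin{equation}\label{eq:pA}
\|p(A)\|_H\le 1-\delta/4
\end{equation}
for every nonsingular $A$ and Hermitian positive definite $H$, of any order, that satisfy
\begin{equation}\label{eq:abc}
\|A\|_H\le a,\qquad \|A^{-1}\|_H\le b,\qquad \|(HA-A^*H)/2\|_{H,H^{-1}}\le c .
\end{equation}
Consequently, for $0<\varepsilon<1$, GMRES in the $H$-norm attains $\|\rr_m\|_H\le\varepsilon\|\rr_0\|_H$ with
\[
m=k\left\lceil \frac4\delta\ln\frac1\varepsilon\right\rceil .
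\]
\end{theorem}

The idea is that the hypotheses leave room for a point on the imaginary axis that lies above the FOV but inside the disk $|z|<1/b$. Because it lies inside the disk, a M\"obius function with its pole at that point is a strict contraction at $A$. Because it lies above the FOV, the pole can be cancelled at little cost.

\begin{proof}
Put $T=bH^{1/2}AH^{-1/2}$. Then $T-T^*=bH^{-1/2}(HA-A^*H)H^{-1/2}$, so \eqref{eq:abc} gives, for every unit vector $\xx$,
\begin{equation}\label{eq:T}
1\le\|T\xx\|\le\kappa,\qquad \im(\xx^*T\xx)\le 1-\delta .
\end{equation}
Let $s=1-\delta/2$ and $\tau=\delta/(2\kappa^2)$, both of which lie in $(0,1)$, and define
\[
\varphi(z)=s\,\frac{sz-i}{z-is},\qquad q(z)=\frac{1-i\tau z}{1+\tau s},\qquad
\pi(z)=\varphi(z)+\bigl(1-\varphi(z)\bigr)q(z)^k .
\]
We have $1-\varphi(z)=(1-s^2)z/(z-is)$ and $q(is)=1$. Hence
\[
\pi(z)=1-(1-s^2)\,z\,\frac{1-q(z)^k}{z-is}
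\]
is a polynomial, and it belongs to $\PP_k$.

The matrix $T-isI$ is invertible because $s<1\le\|T\xx\|$. In the following difference the cross terms cancel:
\[
\|T\xx-is\xx\|^2-\|sT\xx-i\xx\|^2=(1-s^2)\bigl(\|T\xx\|^2-1\bigr)\ge0 .
\]
Thus $\|(sT-iI)(T-isI)^{-1}\|\le1$, that is, $\|\varphi(T)\|\le s$.

Next, by \eqref{eq:T} and $\tau\kappa^2=\delta/2$,
\[
\|\xx-i\tau T\xx\|^2=1+2\tau\im(\xx^*T\xx)+\tau^2\|T\xx\|^2
\le 1+2\tau\Bigl(s-\frac\delta4\Bigr)\le\Bigl(1+\tau s-\frac{\tau\delta}4\Bigr)^2 .
\]
Since $1+\tau s<2$, we get $\|q(T)\|\le1-\tau\delta/8=1-\delta^2/(16\kappa^2)$. The choice of $k$ then gives $\|q(T)\|^k\le\delta/8$.

Combining the two estimates,
\[
\|\pi(T)\|\le s+(1+s)\,\frac\delta8\le1-\frac\delta4 .
\]
This is \eqref{eq:pA} for $p(z)=\pi(bz)$. Finally, using $p^j\in\PP_{jk}$ in \eqref{eq:gmres} gives $\|\rr_{jk}\|_H\le e^{-j\delta/4}\|\rr_0\|_H$.
\end{proof}

\begin{remark}
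The bound \eqref{eq:pA} applies to each cycle of restarted GMRES$(k)$, so the same count $m$ is valid for the restarted method.
\end{remark}

\subsection{Scope of the Argument}\label{sec:scope}

The third condition in \eqref{eq:abc} entered the proof only through the one-sided bound in \eqref{eq:T}. We may also multiply $A$ by a unimodular number. Theorem~\ref{thm:main} therefore remains true if that condition is replaced by
\begin{equation}\label{eq:half}
W_H(A)\subseteq\{z:\ \re(\zeta z)\le c\}\quad\text{for some $\zeta$ with $|\zeta|=1$},
\end{equation}
with $p(i\zeta z)$ in place of $p(z)$.

\begin{remark}
Take $b=\|A^{-1}\|_H$. Since $W_H(A)$ is compact and convex, \eqref{eq:half} holds for some $c\in(0,1/b)$ unless $W_H(A)$ contains the disk $|z|\le1/b$. In the latter case the spectral set used in \cite{CG25} contains the circle $|z|=1/b$, and by the maximum principle it gives no decay. So the elementary argument applies to every matrix for which that set gives a convergent bound.
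\end{remark}

\begin{example}
Let $J$ be the nilpotent Jordan block of order $n$, let $H=I$, and let
\[
A=(-I+\tfrac14J)\oplus(2I+\tfrac65J).
\]
This matrix, adapted from \cite{Emb22}, appears in \cite[Example 2.6]{CG25} as a case that the criterion misses. Since $\|J\|\le1$, we can take $a=16/5$ and $b=4/3$. If $\re\zeta=-19/60$, then \eqref{eq:half} holds with
\[
c=\max\{\tfrac{19}{60}+\tfrac14,\ -\tfrac{38}{60}+\tfrac65\}=\tfrac{17}{30}.
\]
Now $bc=34/45<1$, and the number of iterations is bounded independently of $n$.
\end{example}

It is natural to ask whether a polynomial of low degree would do. With $T$ as above and $\|\xx\|=1$,
\[
2\re(\xx^*T^2\xx)=\|T\xx\|^2+\|T^*\xx\|^2-\|(T-T^*)\xx\|^2\ge2-4(bc)^2 .
\]
Thus squaring the matrix, in the manner of \cite{SiSz08}, handles $bc<1/\sqrt2$. A standard example of stagnation \cite{NRT92} shows that the degree has to grow as $bc\to1$.

\begin{example}
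Let $H=I$, let $A$ be the cyclic shift of odd order $n\ge3$, and let $\rr_0=\ee_1$. For $p\in\PP_{n-1}$ the first entry of $p(A)\ee_1$ equals $1$, so GMRES makes no progress in $n-1$ steps. The matrix is orthogonal and its eigenvalues are the $n$th roots of unity. Hence \eqref{eq:abc} holds with $a=b=1$ and $c=\cos(\pi/(2n))<1$. It also holds with $a=b=c=1$ for all these $n$, so the hypothesis $bc<1$ cannot be weakened to $bc\le1$.
\end{example}

\section{Block-Preconditioned Saddle-Point Matrices}\label{sec:sp}

We turn to the matrix $K$ in \eqref{eq:K}. In this section all matrices and vectors are real. The setting is that of \cite[Section 3]{CG25}.

\begin{assumption}\label{ass}
The matrix $H_1=(F+F^T)/2$ is positive definite, $N=(F-F^T)/2$, and $H_2$ is symmetric positive definite. For constants $\eta\ge0$ and $C_1,C_2>0$,
\[
\|N\|_{H_1,H_1^{-1}}\le\eta,\qquad \|B\|_{H_1,H_2^{-1}}\le C_1,\qquad
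\|B^T\yy\|_{H_1^{-1}}\ge C_2\|\yy\|_{H_2}\quad\text{for all }\yy .
\]
\end{assumption}

Let $H=\diag(H_1,H_2)$. The preconditioners are
\[
M_U=\begin{bmatrix}F&B^T\\0&H_2\end{bmatrix},\qquad
M_L=\begin{bmatrix}F&0\\B&H_2\end{bmatrix},\qquad
M_D=\begin{bmatrix}F&0\\0&H_2\end{bmatrix}.
\]
Left preconditioning means GMRES for $M^{-1}K$ in the $H$-norm, and right preconditioning means GMRES for $KM^{-1}$ in the $H^{-1}$-norm. The theorems of \cite{CG25} assume, in addition to Assumption~\ref{ass}, that $\eta<1/2$ and that $\eta$ is small enough for the criterion to apply. We make neither of these additional assumptions.

Two reductions shorten the proofs. First, put $\hat K=H^{-1/2}KH^{-1/2}$ and $\hat M=H^{-1/2}MH^{-1/2}$. For every polynomial $p$,
\[
\|p(M^{-1}K)\|_H=\|p(\hat M^{-1}\hat K)\|,\qquad \|p(KM^{-1})\|_{H^{-1}}=\|p(\hat K\hat M^{-1})\|.
\]
The scaled matrices have the same block forms, with $H_1$ and $H_2$ replaced by identities, and they satisfy Assumption~\ref{ass} with the same constants. So we may assume that
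\begin{equation}\label{eq:norm}
H=I,\quad F=I+N,\quad N^T=-N,\quad \|N\|\le\eta,\quad \|B\|\le C_1,\quad \|B^T\yy\|\ge C_2\|\yy\|.
\end{equation}
Second, the transposes of $KM_L^{-1}$ and $KM_D^{-1}$ are the matrices $M_U^{-1}K$ and $M_D^{-1}K$ formed with $F^T$ in place of $F$. This replacement preserves \eqref{eq:norm}, and $\|p(A^T)\|=\|p(A)\|$. So it is enough to treat left preconditioning.

Set
\[
\omega=\frac1{C_1^2},\qquad \rho=\left(1-\frac{C_2^2}{(1+\eta^2)C_1^2}\right)^{1/2}<1 .
\]
The only estimate we need is the contraction property of an Uzawa step (cf.\ \cite{BPV00,ES96}).

\begin{lemma}\label{lem:uz}
Assume \eqref{eq:norm}, and let $G=F^{-1}B^T$, $S=BG$ and $E=I-\omega S$. Then $\|G\|\le C_1$ and $\|E\|\le\rho$. In particular, $S$ and $K$ are nonsingular.
\end{lemma}

\begin{proof}
Given $\yy$, let $\uu=G\yy$, so that $F\uu=B^T\yy$. Since $\uu^TN\uu=0$,
\[
\|\uu\|^2\le\|\uu\|^2+\|N\uu\|^2=\|B^T\yy\|^2\le(1+\eta^2)\|\uu\|^2 .
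\]
This gives $\|\uu\|\le C_1\|\yy\|$ and $\|\uu\|^2\ge C_2^2\|\yy\|^2/(1+\eta^2)$. Also $\yy^TS\yy=(F\uu)^T\uu=\|\uu\|^2$ and $S\yy=B\uu$. Therefore
\[
\|E\yy\|^2=\|\yy\|^2-2\omega\|\uu\|^2+\omega^2\|B\uu\|^2\le\|\yy\|^2-\omega\|\uu\|^2\le\rho^2\|\yy\|^2. \qedhere
\]
\end{proof}

\subsection{The Block-Triangular Case}

The next result contains \cite[Theorems 3.12 and 3.13]{CG25}.

\begin{theorem}\label{thm:tri}
Let Assumption~\ref{ass} hold, and let $\psi_j(z)=(1-z)(1+\omega z)^j\in\PP_{j+1}$ for $j\ge0$. Then
\[
\|\psi_j(M_U^{-1}K)\|_H\le(1+C_1^2)\rho^j,\qquad \|\psi_j(KM_L^{-1})\|_{H^{-1}}\le(1+C_1^2)\rho^j .
\]
Hence GMRES, preconditioned by $M_U$ on the left or by $M_L$ on the right, reduces the residual by a factor $\varepsilon\in(0,1)$ in at most
\[
1+\left\lceil 2(1+\eta^2)\frac{C_1^2}{C_2^2}\ln\frac{1+C_1^2}{\varepsilon}\right\rceil
\]
iterations.
\end{theorem}

\begin{proof}
Under \eqref{eq:norm},
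\[
A=M_U^{-1}K=\begin{bmatrix}I-GB&G\\B&0\end{bmatrix}=I-XY,\qquad
X=\begin{bmatrix}-G\\I\end{bmatrix},\quad Y=\begin{bmatrix}-B&I\end{bmatrix}.
\]
Since $YX=I+S$, we have $AX=-XS$, and so $(I+\omega A)X=XE$. It follows that
\[
\psi_j(A)=(I+\omega A)^jXY=XE^jY .
\]
By Lemma~\ref{lem:uz}, $\|E^j\|\le\rho^j$, and both $X$ and $Y$ have norm at most $(1+C_1^2)^{1/2}$. The iteration count follows from \eqref{eq:gmres} and $\rho\le\exp(-(1-\rho^2)/2)$.
\end{proof}

\subsection{The Block-Diagonal Case}

Here the FOV always contains the origin, and we use a polynomial in $z^2-z$. The result contains \cite[Theorem 3.17]{CG25}.

\begin{theorem}\label{thm:diag}
Let Assumption~\ref{ass} hold, and let $\chi_j(z)=(1-z)\bigl(1-\omega(z^2-z)\bigr)^j\in\PP_{2j+1}$ for $j\ge0$. Then
\[
\|\chi_j(M_D^{-1}K)\|_H\le(1+C_1)\rho^j,\qquad \|\chi_j(KM_D^{-1})\|_{H^{-1}}\le(1+C_1)\rho^j .
\]
Hence GMRES, preconditioned by $M_D$ on either side, reduces the residual by a factor $\varepsilon\in(0,1)$ in at most
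\[
1+2\left\lceil 2(1+\eta^2)\frac{C_1^2}{C_2^2}\ln\frac{1+C_1}{\varepsilon}\right\rceil
\]
iterations.
\end{theorem}

\begin{proof}
Under \eqref{eq:norm},
\[
A=M_D^{-1}K=\begin{bmatrix}I&G\\B&0\end{bmatrix},\qquad A^2-A=\begin{bmatrix}GB&0\\0&S\end{bmatrix}.
\]
Since $(I-\omega GB)G=GE$,
\[
\chi_j(A)=\begin{bmatrix}(I-\omega GB)^j&0\\0&E^j\end{bmatrix}\begin{bmatrix}0&-G\\-B&I\end{bmatrix}
=\begin{bmatrix}0&-GE^j\\-E^jB&E^j\end{bmatrix}.
\]
By Lemma~\ref{lem:uz}, the block-diagonal part has norm at most $\rho^j$ and the off-diagonal part has norm at most $C_1\rho^j$. The iteration count follows as before.
\end{proof}

\subsection{Inexact Solves with the Leading Block}

Because the polynomials above do not depend on the dimension, the bounds survive small perturbations. Let $\tilde M_U$ be obtained from $M_U$ by replacing $F$ with a nonsingular matrix $P_1$.

\begin{theorem}\label{thm:inexact}
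Let Assumption~\ref{ass} hold. There are $\theta>0$ and an integer $\ell\ge1$, depending only on $\eta$, $C_1$ and $C_2$, with the following property. If $\|P_1^{-1}F-I\|_{H_1}\le\theta$, then GMRES preconditioned by $\tilde M_U$ on the left satisfies $\|\rr_{t\ell}\|_H\le2^{-t}\|\rr_0\|_H$ for all $t\ge1$.
\end{theorem}

\begin{proof}
Let $A=M_U^{-1}K$ and $\tilde A=\tilde M_U^{-1}K=\diag(P_1^{-1}F,I)A$. Theorem~\ref{thm:tri} with $j=0$ gives $\|A\|_H\le\alpha:=2+C_1^2$. For $\theta\le1$ we then have $\|\tilde A-A\|_H\le\theta\alpha$ and $\|\tilde A\|_H\le2\alpha$. By telescoping, $\|\tilde A^d-A^d\|_H\le\theta d(2\alpha)^d$ for all $d\ge0$.

Fix $j$ with $(1+C_1^2)\rho^j\le1/4$, put $\ell=j+1$, and write $\psi_j(z)=\sum_{d=0}^{\ell}\gamma_dz^d$. Then
\[
\|\psi_j(\tilde A)\|_H\le\frac14+\theta\sum_{d=1}^{\ell}d\,|\gamma_d|(2\alpha)^d .
\]
The sum depends only on $\eta$, $C_1$ and $C_2$, so we can choose $\theta$ to make the right-hand side at most $1/2$. Now use $\psi_j^{\,t}$ in \eqref{eq:gmres}.
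\end{proof}

This recovers the conclusion of \cite[Section 3.3]{CG25}, where $\|P_1^{-1}F-I\|_{H_1}\le C_3\eta$ and $\eta$ is sufficiently small. It suffices to take the value $\theta$ that belongs to the constants $1,C_1,C_2$, and to require $\eta\le\min\{1,\theta/C_3\}$.

\section{Concluding Remarks}\label{sec:concl}

The Chen--Greif criterion follows, throughout the range $bc<1$, from two quadratic inequalities and the cancellation of one pole. The resulting iteration count is explicit, but we do not claim that it is sharp. Spectral sets take the shape of the FOV into account and can give much better rates for a particular matrix.

For the three block preconditioners with exact solves, Assumption~\ref{ass} alone gives convergence independent of the matrix dimensions, for any fixed $\eta$. Our bounds grow like $1+\eta^2$. In flow problems, where $\eta$ scales like the reciprocal of the viscosity, they therefore give mesh independence for each fixed viscosity whenever Assumption~\ref{ass} holds uniformly in the mesh. They do not give robustness as the viscosity tends to zero.

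\end{document}
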